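# A Direct Convergence Proof for the Weak Subgradient Method with Path Based Target Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dinc Yalcin's convergence theorem for the weak subgradient method with the path based target level (PBTL) algorithm. The theorem concerns minimization over a box, with bounded weak subgradients, positive dynamic stepsizes and infinitely many level updates. Our proof is one finite telescoping sum, which shows that every long stretch of the path uses a target level that is at most slightly above the optimal value. It needs no argument by contradiction, no Fejér monotonicity and no infinite series. Under an additional margin condition on the stepsize, the level updates never stop and the best error after $k$ iterations is $O(1/\log k)$. An example shows that positivity of the stepsize alone does not keep the updates going.

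*2020 Mathematics Subject Classification.* 90C26, 90C30, 65K05.

*Keywords.* Weak subgradient, nonconvex optimization, dynamic stepsize, path based target level.

## 1. Introduction

This paper concerns the minimization over a box of a function that may be neither smooth nor convex, when the optimal value is not known in advance.

For convex functions, the basic tool is the projected subgradient method (see, e.g., [10, 11]). Its dynamic stepsize requires a target level, which stands in for the optimal value. The PBTL algorithm of Brännlund [3] puts the target a threshold below the best value found, and halves the threshold whenever a long path brings too little descent. Its convergence was proved by Goffin and Kiwiel [6] and, for incremental methods, by Nedić and Bertsekas [8]. Efficiency estimates for related level controls are given in [7].

For nonconvex functions, the weak subgradients of Azimov and Gasimov [2] replace supporting hyperplanes by supporting cones. Dinc Yalcin and Kasimbeyli [5] based a method on them, and Dinc Yalcin [4] combined it with the PBTL algorithm. The main theorem of that paper, [4, Proposition 1], says that the best values tend to $-\infty$ if the thresholds have a positive limit, and to the optimal value if the limit is zero.

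The proofs known to us treat the second case by contradiction. The proof in [8] shows that the stepsizes are square summable but not summable, and then applies a theorem on diminishing stepsizes. The proof in [4] starts in the same way. Its last step infers the divergence of a series of squares from $\sum\alpha_k=\infty$, which does not follow.

The most economical proof we know, and the closest to ours, is that of Aguiar, Ferreira and Prudente [1, Theorem 12] for a convex variant. Assuming that convergence fails, they choose a point lying a fixed margin below all late levels. They show that the squared distance to this point eventually decreases by a multiple of each step length. The series of step lengths therefore converges, and its small tails contradict the halving rule.

The aim of this paper is to prove [4, Proposition 1] without this indirect construction. As in [1], we keep the term that is linear in the stepsize. We sum it, however, over a finite range and without regard to its sign, as in the textbook bound for the best iterate [9, Theorem 3.2.2]. The result is a bound on the best *level*, valid for any choice of levels (Lemma 1), and the theorem follows by substitution. The contradiction, the special point and its margin, the eventual monotonicity and the tail argument all drop out, and an explicit error bound appears instead. The ingredients are classical, and the simplification lies in how they are combined. We do not treat the unbounded sets and inexact projections allowed in [1].

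Section 2 recalls weak subgradients. Section 3 contains the method, the convergence proof and the rate. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\mathbb S\subset\mathbb R^n$ is a compact box of diameter $d$, the norm is Euclidean, and $f:\mathbb S\to\mathbb R$. The projection $P_{\mathbb S}$ onto $\mathbb S$ satisfies $\|P_{\mathbb S}(z)-y\|\le\|z-y\|$ for all $y\in\mathbb S$.

### 2.1. Weak Subdifferentials

**Definition 1** ([2]). The *weak subdifferential* $\partial^w_{\mathbb S}f(x)$ at $x\in\mathbb S$ consists of the pairs $(v,c)\in\mathbb R^n\times\mathbb R_+$, called *weak subgradients*, for which

$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\text{for all }y\in\mathbb S. \tag{1}$$

In particular, the criticality condition $(0,0)\in\partial^w_{\mathbb S}f(x)$ says that $x$ is a global minimizer.

### 2.2. Affine Minorants

Since $\|y-x\|\le d$, every weak subgradient gives an affine minorant of $f$:

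$$f(x)-cd+\langle v,y-x\rangle\le f(y)\qquad\text{for all }y\in\mathbb S. \tag{2}$$

This is the only property of weak subgradients that we use. It shows also that $f$ is bounded below as soon as it has one weak subgradient.

## 3. Weak Subgradient Method with Path Based Target Levels

We consider the problem of finding $f^*=\inf_{x\in\mathbb S}f(x)$. Given $x_k$, a pair $(v_k,c_k)\in\partial^w_{\mathbb S}f(x_k)$ and a level $f_k^{lev}$, the method of [4] sets

$$x_{k+1}=P_{\mathbb S}(x_k-\alpha_kv_k),\qquad \alpha_k=\gamma_k\frac{f(x_k)-f_k^{lev}-c_kd}{\|v_k\|^2}. \tag{3}$$

**Assumption 1.** There is a number $D$ such that $0<\|v_k\|\le D$, $\ 0<\gamma_k\le2$ and $\alpha_k>0$ for all $k$.

These conditions are all in force in [4]. We do not need the other hypotheses made there: the lower Lipschitz property, the condition on directional derivatives, the bound on $c_k$, and the separation of $\gamma_k$ from $0$ and $2$.

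The levels are produced by the following algorithm. It is [4, Algorithm 2] without the stopping test, since the theorem is asymptotic.

**Algorithm 1.** Choose $x_0\in\mathbb S$, $\delta_0>0$ and $R>0$. Put $l=0$, $k_0=0$ and $\sigma_0=0$. For $k=0,1,2,\dots$:

1. Put $f_k^{rec}=\min_{i\le k}f(x_i)$.
2. *(Descent)* If $f(x_k)<f^{rec}_{k_l}-\delta_l/2$, put $k_{l+1}=k$, $\delta_{l+1}=\delta_l$, $\sigma_k=0$, and increase $l$ by one.
3. *(Halving)* Otherwise, if $\sigma_k>R$, put $k_{l+1}=k$, $\delta_{l+1}=\delta_l/2$, $\sigma_k=0$, and increase $l$ by one.
4. Put $f_k^{lev}=f^{rec}_{k_l}-\delta_l$, choose $(v_k,c_k)\in\partial^w_{\mathbb S}f(x_k)$, and compute $x_{k+1}$ by (3).
5. Put $\sigma_{k+1}=\sigma_k+\alpha_k\|v_k\|$.

We call the iterations $k_l\le k<k_{l+1}$ *phase $l$*, and we write

$$F_l=f^{rec}_{k_l},\qquad \sigma(p,q)=\sum_{k=p}^{q-1}\alpha_k\|v_k\|.$$

Both $F_l$ and $\delta_l$ are nonincreasing, and phase $l$ uses the level $F_l-\delta_l$. If it ends with a descent, then $F_{l+1}<F_l-\delta_l/2$. If it ends with a halving, then $\sigma(k_l,k_{l+1})>R$.

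The analysis rests on one lemma, which does not depend on how the levels are chosen.

**Lemma 1.** *Let the iteration (3) satisfy Assumption 1. Then, for all $p<q$,*

$$\min_{p\le k<q}f_k^{lev}\le f^*+\frac{Dd^2}{2\sigma(p,q)}.$$

*Proof.* Let $\lambda$ be the minimum on the left, and let $y\in\mathbb S$. Put $h_k(y)=f(x_k)-c_kd+\langle v_k,y-x_k\rangle$. By (3) and Assumption 1, $\alpha_k\|v_k\|^2\le2\big(h_k(x_k)-f_k^{lev}\big)$. Hence

$$\begin{aligned}\|x_k-y\|^2-\|x_{k+1}-y\|^2&\ge2\alpha_k\langle v_k,x_k-y\rangle-\alpha_k^2\|v_k\|^2\\&\ge2\alpha_k\big(f_k^{lev}-h_k(y)\big).\end{aligned} \tag{4}$$

By (2), $h_k(y)\le f(y)$, so summing over $p\le k<q$ gives

$$d^2\ge2\big(\lambda-f(y)\big)\sum_{k=p}^{q-1}\alpha_k.$$

Thus $\lambda\le f(y)+d^2/(2\sum_{k=p}^{q-1}\alpha_k)$. Now use $\sum_{k=p}^{q-1}\alpha_k\ge\sigma(p,q)/D$ and take the infimum over $y$. $\square$

We can now prove the main theorem of [4]. Its statement involves a limit as $l\to\infty$, so it concerns runs with infinitely many phases.

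**Proposition 1** ([4, Proposition 1]). *Let a run of Algorithm 1 satisfy Assumption 1 and have infinitely many phases.*

*(a) If $\lim_{l\to\infty}\delta_l>0$, then $\inf_{k\ge0}f(x_k)=-\infty$.*

*(b) If $\lim_{l\to\infty}\delta_l=0$, then $\inf_{k\ge0}f(x_k)=f^*$.*

*Proof.* (a) We use the standard argument (see, e.g., [1, 4, 8]). There are only finitely many halvings, so every late phase lowers $F_l$ by more than $\frac12\lim_l\delta_l$.

(b) Suppose that $m\ge1$ of the phases $j,\dots,l-1$ end with a halving. Then $\sigma(k_j,k_l)>mR$, and every level used in these phases is at least $F_l-\delta_j$. Lemma 1 gives

$$f^*\le\inf_{k\ge0}f(x_k)\le F_l\le f^*+\delta_j+\frac{Dd^2}{2mR}. \tag{5}$$

Since $\delta_l\to0$, there are infinitely many halvings. Let $l\to\infty$, so that $m\to\infty$, and then let $j\to\infty$. $\square$

This completes the proof of the theorem. The rest of the paper is not needed for it.

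**Remark 1.** By (2), $f$ is bounded below, so case (a) never occurs. Every run that satisfies Assumption 1 and has infinitely many phases therefore has $\delta_l\to0$ and $f_k^{rec}\to f^*$.

It is asserted in [4, Lemma 2] that there are always infinitely many phases. Example 1 below shows that this requires more than $\alpha_k>0$. A sufficient *margin condition* is that, for some constants $\underline\gamma>0$ and $\theta\in[0,1)$ and all $k$,

$$\gamma_k\ge\underline\gamma,\qquad c_kd\le\theta\big(f(x_k)-f_k^{lev}\big). \tag{6}$$

The first inequality is assumed in [4], and the experiments there satisfy the second with $\theta=1/2$. Under (6), the estimate (5) also gives a convergence rate.

**Proposition 2.** *Let a run of Algorithm 1 satisfy Assumption 1 and (6). Then it has infinitely many phases and infinitely many halvings. If phase $l$ begins with the $2m$-th halving, $m\ge1$, then*

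$$F_l-f^*\le2^{-m}\delta_0+\frac{Dd^2}{2mR}. \tag{7}$$

*Moreover, $f_k^{rec}-f^*=O(1/\log k)$.*

*Proof.* Throughout phase $i$ we have $f(x_k)\ge F_i-\delta_i/2$, that is, $f(x_k)-f_k^{lev}\ge\delta_i/2$. By (3) and (6),

$$\alpha_k\|v_k\|\ge\kappa\delta_i,\qquad\text{where }\kappa=\frac{\underline\gamma(1-\theta)}{2D}.$$

Each step is taken with $\sigma_k\le R$, so phase $i$ has at most $1+R/(\kappa\delta_i)$ iterations. Hence there are infinitely many phases and, by Remark 1, infinitely many halvings. Inequality (7) is (5), with $j$ the phase that begins with the $m$-th halving.

Before phase $l$, all thresholds are at least $\tau=4^{-m}\delta_0$, so there are at most $2(f(x_0)-f^*)/\tau$ descents. Therefore

$$k_l\le\Big(2m+\frac{2(f(x_0)-f^*)}{\tau}\Big)\Big(1+\frac R{\kappa\tau}\Big)\le C\,16^m,$$

with $C$ independent of $m$. For large $k$, apply (7) with the largest $m$ such that $C\,16^m\le k$. $\square$

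**Remark 2.** If $\mathbb S$ has nonempty interior, Proposition 1 holds even without the bound $\|v_k\|\le D$. We use the classical device of comparing the iterates with an interior point (cf. [11]).

Let $\mathbb S$ contain the closed ball with centre $w$ and radius $\rho>0$, and let $M$ be the largest value of $f$ at a vertex of $\mathbb S$. The affine minorant $h_k$ is at most $M$ on $\mathbb S$, so $h_k(w)\le M-\rho\|v_k\|$. Suppose that $t=d^2/(2\rho\,\sigma(p,q))\le1$. For $z\in\mathbb S$, sum (4) with $y=(1-t)z+tw$. With $\lambda$ as in the proof of Lemma 1, this gives

$$d^2\ge2\big(\lambda-(1-t)f(z)-tM\big)\sum_{k=p}^{q-1}\alpha_k+2t\rho\,\sigma(p,q).$$

The last term equals $d^2$. Taking the infimum over $z$, we get $\lambda\le f^*+t(M-f^*)$. So Lemma 1 holds for $\sigma(p,q)\ge d^2/(2\rho)$ with $D$ replaced by $(M-f^*)/\rho$, and this is all that Proposition 1 needs.

## 4. Examples

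The first example shows that Assumption 1 alone does not produce infinitely many phases.

**Example 1.** Let $\mathbb S=[0,1]$, $f(x)=x$, $x_0=1$ and $\delta_0=R=\gamma_k=1$. Choose

$$c_k=x_k-2^{-k-2},\qquad v_k=1+c_k.$$

As long as $x_k>1/2$, we have $0<c_k<1$, and $(v_k,c_k)$ satisfies (1). In phase $0$ the level is $0$, so $0<\alpha_kv_k=2^{-k-2}/v_k\le2^{-k-2}$. By induction, $\sigma_k<1/2$ and $x_k>1/2$ for all $k$, and neither test is ever passed. Assumption 1 holds with $D=2$, but phase $0$ never ends and $\inf_kf(x_k)\ge1/2>f^*$.

In particular, the limit in Proposition 1(a) cannot be read as the last threshold of a run with finitely many phases.

The second example shows that the order $1/m$ in (7) cannot be improved, even when $D$, $d$, $R$ and $\delta_0$ are fixed.

**Example 2.** Fix an integer $m\ge1$ and put $\eta=1/(5m)$. Let $\mathbb S=[-1,1]^2$ and $f(\xi,\zeta)=\eta\xi+|\zeta|$, so that $f^*=-\eta$. Take

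$$x_0=(0,0),\quad\delta_0=12,\quad R=\gamma_k=1,\quad c_k=\frac{f(x_k)-f_k^{lev}}{2d}.$$

Since $c_0>2$, the choice $v_0=(-1,0)$ satisfies (1). For $k\ge1$, let $v_k=(\eta,\pm1)$ be an ordinary subgradient. Then Assumption 1 and (6) hold with $D=\sqrt2$ and $\theta=1/2$.

The first step has $\alpha_0=6$. It leads to $x_1=(1,0)$ and to a halving, so $\delta_1=6$. From then on, as long as the first coordinate $\xi_k$ remains nonnegative, the record is $0$ and no descent occurs. During this time $f(x_k)-f_k^{lev}\le8$, so each step has length $\alpha_k\|v_k\|\le4$ and each phase has path length at most $5$.

A step lowers $\xi_k$ by at most $\eta\alpha_k\le\eta\alpha_k\|v_k\|$. By induction, $\xi_k\ge1-5m\eta=0$ for $1\le k\le k_{m+1}$. Hence phases $0,\dots,m$ all end with a halving, and

$$\delta_{m+1}=12\cdot2^{-m-1},\qquad F_{m+1}-f^*=\frac1{5m}.$$

## 5. Conclusion

For bounded weak subgradients and positive stepsizes, the convergence theorem for the PBTL algorithm follows from one finite inequality: a stretch of the path of length $\sigma$ uses a level at most $f^*+Dd^2/(2\sigma)$. Under the margin condition (6), the same inequality measures the stopping test $\delta_l\le tol$ of [4]. By (7), the test guarantees an error of order $1/\log(1/tol)$ as $tol\to0$, and by Example 2 this order is attained in the worst case. We have not determined whether the bound $O(1/\log k)$ in terms of iterations is also sharp.

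## References

[1] Aguiar, A. A., Ferreira, O. P., Prudente, L. F., Subgradient method with feasible inexact projections for constrained convex optimization problems, arXiv:2006.08770 (2020).

[2] Azimov, A., Gasimov, R., On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, *International Journal of Applied Mathematics, 1* (2) (1999), 171–192.

[3] Brännlund, U., On Relaxation Methods for Nonsmooth Convex Optimization, PhD thesis, Royal Institute of Technology, Stockholm, 1993.

[4] Dinc Yalcin, G., Weak subgradient method with path based target level algorithm for nonconvex optimization, *Commun. Fac. Sci. Univ. Ank. Ser. A1 Math. Stat., 71* (2) (2022), 377–394.

[5] Dinc Yalcin, G., Kasimbeyli, R., Weak subgradient method for solving nonsmooth nonconvex optimization problems, *Optimization, 70* (7) (2021), 1513–1553.

[6] Goffin, J.-L., Kiwiel, K. C., Convergence of a simple subgradient level method, *Mathematical Programming, 85* (1) (1999), 207–211.

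[7] Kiwiel, K. C., Larsson, T., Lindberg, P. O., The efficiency of ballstep subgradient level methods for convex optimization, *Mathematics of Operations Research, 24* (1) (1999), 237–254.

[8] Nedić, A., Bertsekas, D. P., Incremental subgradient methods for nondifferentiable optimization, *SIAM Journal on Optimization, 12* (1) (2001), 109–138.

[9] Nesterov, Y., Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

[10] Polyak, B. T., Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics, 9* (3) (1969), 14–29.

[11] Shor, N. Z., Minimization Methods for Non-differentiable Functions, Springer, Berlin, 1985.
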